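# Uniform Linear Convergence of a Derivative-Free Descent Method for Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu and Lu proved that a derivative-free descent method, built on the merit function $\Psi_{\theta p}$ of Hu, Huang and Chen, converges linearly when $p\ge2$ and the mapping is strongly monotone with a Lipschitz Jacobian. We study the method for all $p>1$ and $\theta\in(0,1]$, and for monotone, locally Lipschitz mappings. Under strong monotonicity, linear convergence needs no differentiability. Without strong monotonicity, at a solution where the mapping is strictly differentiable, we determine exactly when the merit function contracts by a fixed factor throughout a neighborhood. This happens if and only if a local error bound and an explicit condition on the Jacobian both hold. The solution may be degenerate and nonisolated. One extra function evaluation per iteration removes the condition on the Jacobian. The modified method converges linearly from every starting point on every solvable monotone linear complementarity problem. The original method does so when the matrix is psd-plus.

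**Key words:** Complementarity problems, merit function, derivative-free descent method, error bound, linear convergence.

**AMS subject classifications:** 90C33, 65K10

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point of the set
$$S=\{x\in\mathbb R^n: x\ge0,\ F(x)\ge0,\ x^TF(x)=0\}.$$
One way to find such a point is to minimize a merit function, that is, a nonnegative function whose zero set is $S$. For $p>1$ and $\theta\in(0,1]$, Hu, Huang and Chen [7] introduced
$$\phi_{\theta p}(a,b)=\big(\theta|a|^p+\theta|b|^p+(1-\theta)|a-b|^p\big)^{1/p}-a-b,\qquad \psi_{\theta p}=\tfrac12\phi_{\theta p}^2,$$
and the merit function
$$\Psi_{\theta p}(x)=\sum_{i=1}^n\psi_{\theta p}(x_i,F_i(x)).$$
The choice $\theta=1$, $p=2$ gives the Fischer–Burmeister merit function.

For monotone $F$, such functions can be decreased using only values of $F$. Geiger and Kanzow [5] gave a method of this kind, and Fischer [4] obtained global convergence results for locally Lipschitz $F$. Yamada, Yamashita and Fukushima [15] let the direction change during the line search, as it does in the method studied here. Linear rates for smooth, strongly monotone problems were obtained for various merit functions in [1, 10, 12, 15].

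For $\Psi_{\theta p}$, Gu and Lu [6, Theorem 3.1] proved Q-linear convergence of the merit values and R-linear convergence of the iterates. They assume that $p\ge2$, that $\theta<1$, that $F$ is continuously differentiable and strongly monotone, and that $F$ and $\nabla F$ are Lipschitz on a set containing the trial points. (Their statement also lists $\theta=0$, but then $\psi_{\theta p}$ is not differentiable and the method is not defined.)

Two related lines of work go beyond strong monotonicity. Li, Meng and Yang [9] prove a linear rate for a derivative-free method based on the D-gap function. They allow nonsmooth and some nonmonotone mappings, but require the Jacobian to be uniformly positive along certain residual directions. Also, projection methods such as the extragradient method [8] converge linearly on monotone Lipschitz problems under a local error bound [13, 14]. Neither line of work concerns descent on $\Psi_{\theta p}$. In fact, we show that an error bound is not enough for the method of [6, 7].

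We analyze that method (Version I) together with a modification that uses one more value of $F$ per iteration (Version II). The added term borrows the look-ahead idea of the extragradient method. For every $p>1$ and $\theta\in(0,1]$, and for monotone, locally Lipschitz $F$, we prove the following.

1. If $F$ is strongly monotone, both versions converge linearly from every starting point. If $F$ is also globally Lipschitz, the contraction factor does not depend on the dimension or the starting point (Theorem 3.2). This contains the theorem of Gu and Lu.
2. Let $F$ be strictly differentiable at a solution $x^*$. Version I contracts $\Psi_{\theta p}$ uniformly near $x^*$ if and only if a local error bound and an algebraic condition (P) hold. Version II does so if and only if the error bound holds (Theorem 3.3). Under these conditions, every run that starts near $x^*$ or clusters at $x^*$ converges linearly.
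3. If $F(x)=Mx+q$ and $S\ne\emptyset$, Version II converges linearly from every starting point, even if $S$ or the level sets are unbounded. So does Version I if $M$ is psd-plus. For every other positive semidefinite $M$, Version I has no uniform rate for some $q$ with $S\neq\emptyset$ (Theorem 3.4).

To our knowledge, no necessary and sufficient condition for a uniform linear rate was previously known for this family of descent methods.

Section 2 states the algorithm and the known facts that we use. Section 3 establishes new properties of the merit function and then proves the theorems. Section 4 gives examples, and Section 5 contains closing remarks.

We drop the subscripts and write $\phi,\psi,\Psi$. Partial derivatives are written $\phi_a,\phi_b,\psi_a,\psi_b$, and $e_1=(1,0)$, $e_2=(0,1)$. The norm $\|\cdot\|$ is Euclidean. Subvectors and submatrices are written $h_B$ and $J_{BN}$. Positive (semi)definite matrices need not be symmetric. We often use the fact that, for positive semidefinite $A$, the equality $y^TAy=0$ implies $A^Ty=-Ay$.

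## 2 Preliminaries

**Definition 2.1**

(i) $F$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. It is *strongly monotone* with modulus $\lambda>0$ if this product is always at least $\lambda\|x-y\|^2$.

(ii) $F$ is *strictly differentiable* at $x^*$, with Jacobian $J$, if $F(x)-F(y)=J(x-y)+o(\|x-y\|)$ as $x,y\to x^*$. This holds if $F$ is continuously differentiable near $x^*$.

(iii) A positive semidefinite matrix $A$ is *psd-plus* [3] if $y^TAy=0$ implies $Ay=0$. Symmetric positive semidefinite matrices and positive definite matrices are psd-plus.

**Throughout the paper, $p>1$, $\theta\in(0,1]$, and $F$ is monotone and locally Lipschitz on $\mathbb R^n$.** Put
$$c_0=2-(2\theta)^{1/p}>0,\qquad \kappa=(2-\theta)^2,\qquad \pi=\psi_a\psi_b .$$
The next lemma is essentially contained in [6, 7]. We include a short proof.

**Lemma 2.1**

*(i) The function $\phi$ is positively homogeneous and is $C^1$ away from the origin, where $-2\le\phi_a,\phi_b\le0$. The derivative $\phi_a$ vanishes exactly at the positive multiples of $e_1$, and $\phi_b$ exactly at those of $e_2$. Moreover $\phi_b(e_1)=\phi_a(e_2)=\theta-2$.*

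*(ii) $c_0|\min\{a,b\}|\le|\phi(a,b)|\le4|\min\{a,b\}|$.*

*(iii) The function $\psi$ is $C^1$ on $\mathbb R^2$, with $|\psi_a|,|\psi_b|\le2|\phi|$ and $|\psi_a+\psi_b|\ge c_0|\phi|$. Also $\pi\ge0$, with equality exactly where $\phi=0$.*

**Proof.** The function $\nu(a,b)=\phi(a,b)+a+b$ is the $\ell_p$ norm composed with an injective linear map. It is therefore a strictly convex norm that is $C^1$ away from the origin. For nonzero $z,h$ we have $|\langle\nabla\nu(z),h\rangle|\le\nu(h)$, and $\langle\nabla\nu(z),h\rangle=\nu(h)$ exactly when $z$ is a positive multiple of $h$. Since $\nu(e_1)=\nu(e_2)=1$, this and direct differentiation give (i).

Taking $h=(1,1)$ gives $-4\le\phi_a+\phi_b\le-c_0$. Integrate this from the point $(a,b)-\min\{a,b\}(1,1)$, where $\phi=0$, to obtain (ii). Part (iii) follows from $\nabla\psi=\phi\nabla\phi$ away from the origin and $\nabla\psi(0)=0$. □

Write
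$$r(x)=\Psi(x)^{1/2},\qquad u(x)=\big(\psi_a(x_i,F_i(x))\big)_{i=1}^n,\qquad v(x)=\big(\psi_b(x_i,F_i(x))\big)_{i=1}^n,$$
and
$$w(x)=\begin{cases}u(x)&\text{(Version I)},\\ u(x)+F(x-v(x))-F(x)&\text{(Version II)}.\end{cases}$$

**Algorithm 2.1**

**Step 0.** Fix $x^0\in\mathbb R^n$, $\sigma\in(0,1)$ and $0<\gamma<\eta<1$. Put $k=0$.

**Step 1.** At $x=x^k$, put $d_t(x)=-v(x)-\eta^tw(x)$. Let $t(x)$ be the least integer $t\ge0$ with
$$\Psi(x+\gamma^td_t(x))\le(1-\sigma\gamma^{2t})\Psi(x).\tag{2.1}$$

**Step 2.** Put $x^{k+1}=T(x^k)$, where $T(x)=x+\gamma^{t(x)}d_{t(x)}(x)$. Increase $k$ by one and return to Step 1.

Version I is the algorithm of [6, 7] with stopping tolerance zero. For $x\in S$ we have $t(x)=0$ and $T(x)=x$. We call $\{x^k\}$ a *run*, and we call $p,\theta,\sigma,\gamma,\eta$ the *parameters*.

**Definition 2.2**

(i) A run *converges linearly* if $\Psi(x^{k+1})\le\beta\Psi(x^k)$ for some $\beta\in(0,1)$ and all $k$, and $\{x^k\}$ converges R-linearly to a point of $S$.

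(ii) The algorithm is *uniformly linear* at $x^*\in S$ if there is $\beta\in(0,1)$ with $\Psi(T(x))\le\beta\Psi(x)$ for all $x$ near $x^*$.

(iii) The *error bound* holds at $x^*\in S$ if there is $\tau>0$ with $\operatorname{dist}(x,S)\le\tau r(x)$ for all $x$ near $x^*$.

By Lemma 2.1(ii), condition (iii) is the usual local error bound for the natural residual $\|\min\{x,F(x)\}\|$.

Let $\partial F$ be Clarke's generalized Jacobian [2]. It has nonempty compact values, is locally bounded, and has a closed graph. Each $V\in\partial F(x)$ is a convex combination of limits of Jacobians, so it is positive semidefinite. Under strong monotonicity it satisfies $y^TVy\ge\lambda\|y\|^2$. Lebourg's mean value theorem and the chain rule give the following.

**Theorem 2.1** ([2, Theorems 2.3.7 and 2.6.6]) *For any $x,x'$ there are $y$ on the segment $[x,x']$ and $V\in\partial F(y)$ such that*
$$\Psi(x')-\Psi(x)=\langle u(y)+V^Tv(y),\,x'-x\rangle.$$

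We also need a consequence of Minty's argument [11].

**Lemma 2.2** *If $F$ is differentiable at $x^*\in S$ with Jacobian $J$, then $F(\bar x)=F(x^*)+J(\bar x-x^*)$ for every $\bar x\in S$.*

**Proof.** Put $e=\bar x-x^*$ and $f=F(\bar x)-F(x^*)$. Complementarity gives $\langle e,f\rangle\le0$, so $\langle e,f\rangle=0$ by monotonicity. Hence, for $\mu\in[0,1]$ and every $y$,
$$\begin{aligned}\langle y-x^*-\mu e,\ F(y)-F(x^*)-\mu f\rangle={}&(1-\mu)\langle y-x^*,F(y)-F(x^*)\rangle\\&+\mu\langle y-\bar x,F(y)-F(\bar x)\rangle\ \ge0.\end{aligned}$$
Take $y=x^*+\mu e+\varepsilon h$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. As $h$ is arbitrary, $F(x^*+\mu e)=F(x^*)+\mu f$. Differentiating at $\mu=0$ gives $f=Je$. □

## 3 The Rate of Convergence

We begin with two properties of $\psi$. For $p<2$, the gradient $\nabla\psi$ is not Lipschitz near $(-1,0)$. The first lemma bounds this defect in terms of $\pi$, a quantity that itself produces descent.

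**Lemma 3.1** *For every $\delta>0$ there is $C_\delta\ge1$, depending only on $\delta,p,\theta$, such that*
$$\|\nabla\psi(z+h)-\nabla\psi(z)\|\le C_\delta\|h\|+\delta\sqrt{\pi(z)}\qquad(z,h\in\mathbb R^2).\tag{3.1}$$

**Proof.** On the disc of radius $1/2$ about $e_1$, both $a$ and $a-b$ are positive and bounded away from zero. There $|\phi|\le4|b|$, and for $b\ne0$ we have $\|\nabla^2\phi\|=O(1+|b|^{p-2})$. Since $p>1$, the matrix $\nabla^2\psi=\nabla\phi\nabla\phi^T+\phi\nabla^2\phi$ is bounded on the part of the disc where $b\ne0$. The continuous map $\nabla\psi$ is therefore Lipschitz on the disc. The same holds about $e_2$ by symmetry.

Both sides of (3.1) are positively homogeneous of degree one in $(z,h)$, and $\|\nabla\psi(z)\|\le C\|z\|$ for a constant $C$. This settles $z=0$ and lets us assume $\|z\|=1$. For any $\varepsilon>0$ and $\|h\|\ge\varepsilon$, the left side is at most $C(1+2/\varepsilon)\|h\|$. So only small $h$ need be considered.

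If $z$ is within $1/4$ of $e_1$ or $e_2$ and $\|h\|\le1/4$, use the Lipschitz property just proved. On the rest of the unit circle, $\pi\ge\pi_0>0$ by Lemma 2.1(iii). By uniform continuity, the left side is at most $\delta\sqrt{\pi_0}$ once $\|h\|$ is below a threshold independent of $z$. □

We say that a sequence $z^j=(a_j,b_j)$ has

- *type B* if $a_j\to+\infty$ and $b_j\to\bar b\in\mathbb R$;
- *type N* if $a_j\to\bar a\in\mathbb R$ and $b_j\to+\infty$;
- *type D* if it converges to a point $(\bar a,\bar b)\in\mathbb R^2$ with $\min\{\bar a,\bar b\}=0$.

The second lemma says that $\psi$ behaves like a convex function along such sequences.

**Lemma 3.2** *(i) If $\phi(z^j)$ is bounded and $\pi(z^j)\to0$, then some subsequence has type B, N or D.*

*(ii) For types B, N and D, the pair $(\psi(z^j),\nabla\psi(z^j))$ tends respectively to*
$$\big(\tfrac\kappa2\bar b^2,(0,\kappa\bar b)\big),\qquad\big(\tfrac\kappa2\bar a^2,(\kappa\bar a,0)\big),\qquad\big(0,(0,0)\big).$$
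*In each case, with $\xi=\lim\nabla\psi(z^j)$ and for any bounded sequence $\{h^j\}\subset\mathbb R^2$,*
$$\langle\xi,z^j\rangle=2\psi(z^j)+o(1),\tag{3.2}$$
$$\psi(z^j+h^j)\ge\psi(z^j)+\langle\xi,h^j\rangle-o(1).\tag{3.3}$$

**Proof.** (i) The numbers $\min\{a_j,b_j\}$ are bounded. Along a subsequence, both coordinates thus converge in $(-\infty,+\infty]$, and at most one limit is infinite. If both are finite, then $\pi$ vanishes at the limit, and Lemma 2.1 gives type D.

(ii) Consider type B. For large $j$ we have $\phi(a_j+h^j_1,0)=0$. The gradient $\nabla\phi$ is homogeneous of degree zero and continuous at $e_1$. Hence $\nabla\phi(z^j)\to(0,\theta-2)$, and the mean value theorem gives
$$\phi(z^j+h^j)=(\theta-2)(\bar b+h^j_2)+o(1).$$
Taking $h^j=0$ gives the stated limits and (3.2). Inequality (3.3) follows from $(\bar b+h_2^j)^2\ge\bar b^2+2\bar bh_2^j$. Type N is symmetric. For type D, use continuity, $\xi=0$ and $\psi\ge0$. □

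Next we study the line search. For $x\notin S$, with $u,v,w$ evaluated at $x$, define
$$\omega(x)=\frac{\langle u,v\rangle}{\Psi(x)},\qquad s(x)=\min_{V\in\partial F(x)}\frac{\max\{\langle u+V^Tv,v\rangle,\ \langle u+V^Tv,w\rangle\}}{\Psi(x)}.$$
Thus $s(x)$ is the better of the relative rates of descent along $-v$ and $-w$. Lemma 2.1(iii) and monotonicity give $0<\omega(x)\le s(x)$ and $\omega(x)\le8$.

Call $L$ a *Lipschitz bound* for a set $Y$ if $F$ is $L$-Lipschitz on an open set that contains $y$ and $y-v(y)$ for all $y\in Y$. Every bounded set has such a bound, and so does $\mathbb R^n$ if $F$ is globally Lipschitz. Below, $C$ denotes positive constants depending only on $L,p,\theta$. For $x,y\in Y$, Lemma 2.1 gives
$$\begin{gathered}\|u(x)\|,\|v(x)\|\le3r(x),\qquad\|u(x)\|^2+\|v(x)\|^2\ge c_0^2r(x)^2,\\ \|w(x)-u(x)\|\le L\|v(x)\|,\qquad\|d_t(x)\|\le Cr(x),\qquad|r(y)-r(x)|\le C\|y-x\|.\end{gathered}\tag{3.4}$$
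If also $x\notin S$, then Lemma 3.1 in each coordinate and Minkowski's inequality give
$$\|u(y)-u(x)\|+\|v(y)-v(x)\|+\|w(y)-w(x)\|\le C\Big(C_\delta\|y-x\|+\delta\sqrt{\omega(x)}\,r(x)\Big).\tag{3.5}$$

**Proposition 3.1** *Let $X$ be bounded, or let $X=\mathbb R^n$ and $F$ be globally Lipschitz. Let $L$ be a Lipschitz bound for $\{x+\mu d_t(x):x\in X,\ 0\le\mu\le1,\ t\ge0\}$. For every $c>0$ there is $K$, depending only on $c$, $L$ and the parameters, such that $t(x)\le K$ whenever $x\in X\setminus S$ satisfies one of the following:*

*(a) $\omega(x)\ge c$;*

*(b) $s(y)\ge c$ for all $y\notin S$ with $\|y-x\|\le c\,r(x)$.*

*In particular, $t(x)$ is finite for every $x$.*

**Proof.** Write $r=r(x)$, $\omega=\omega(x)$, $\alpha=\gamma^t$, $\rho=\eta^t$ and $d=d_t(x)$. By Theorem 2.1, $\Psi(x+\alpha d)-\Psi(x)=\alpha\langle g,d\rangle$, where $g=u(y)+V^Tv(y)$ for some $y\in[x,x+\alpha d]$ and $V\in\partial F(y)$. So (2.1) holds as soon as
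$$-\langle g,d\rangle\ge\sigma\alpha r^2.\tag{3.6}$$

By (3.4), both $\|y-x\|$ and $|r(y)-r|$ are at most $C\alpha r$, and $\|g\|\le Cr$. We estimate $-\langle g,d\rangle=\langle g,v(x)\rangle+\rho\langle g,w(x)\rangle$ in two ways, using (3.5).

First replace $u(y),v(y)$ inside $g$ by $u(x),v(x)$, and use $v(x)^TVv(x)\ge0$. This gives
$$-\langle g,d\rangle\ge\big(\omega-C\rho-CC_\delta\alpha-C\delta\sqrt\omega\big)r^2.\tag{3.7}$$
Alternatively, replace $v(x),w(x)$ by $v(y),w(y)$, and take $\delta=1$. This gives
$$-\langle g,d\rangle\ge\langle g,v(y)\rangle+\rho\langle g,w(y)\rangle-C\big(C_1\alpha+\sqrt\omega\big)r^2.\tag{3.8}$$
Fix $C$ so that (3.7), (3.8) and $|\langle g,w(y)\rangle|\le Cr^2$ all hold.

*Case (a).* Take $\delta=\sqrt c/(2C)$, so that $C\delta\sqrt\omega\le\omega/2$. Then (3.7) implies (3.6) whenever $C\eta^t+(CC_\delta+\sigma)\gamma^t\le c/2$. This bounds $t(x)$. Taking $X=\{x\}$ and $c=\omega(x)$ shows that $t(x)$ is always finite.

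*Case (b).* Since $\gamma<\eta<1$, we can fix $t=K_1$, depending only on $c$, $L$ and the parameters, so large that
$$\|y-x\|\le cr,\qquad\Psi(y)\ge r^2/2,\qquad C\rho\le c/4,\qquad(CC_1+\sigma)\alpha\le c\rho/8.$$
By (b), one of $\langle g,v(y)\rangle$ and $\langle g,w(y)\rangle$ is at least $cr^2/2$. The first is nonnegative and the second is at least $-Cr^2$. In either case,
$$\langle g,v(y)\rangle+\rho\langle g,w(y)\rangle\ge c\rho r^2/4.$$
If $C\sqrt\omega\le c\rho/8$, then (3.8) implies (3.6), so $t(x)\le K_1$. Otherwise $\omega\ge\big(c\eta^{K_1}/(8C)\big)^2$, and Case (a) applies with this constant. □

The next proposition describes what happens when the steps become short.

**Proposition 3.2** *Let $x^j\notin S$ and $r_j=r(x^j)$. Assume either that $F(x)=Jx+q$, or that $x^j\to x^*\in S$ and $F$ is strictly differentiable at $x^*$ with Jacobian $J$.*

*(i) If $t(x^j)\to\infty$, then $s(x^j)\to0$.*

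*(ii) Suppose that $s(x^j)\to0$. Then, along a subsequence, each sequence $(x_i^j,F_i(x^j))/r_j$ has type B, N or D, and $(u,v,w)(x^j)/r_j$ has a limit $(\bar u,\bar v,\bar w)$ with $(\bar u,\bar v)\ne0$. With $\bar g=\bar u+J^T\bar v$,*
$$\bar v^TJ\bar v=0,\qquad\langle\bar g,\bar v\rangle=0,\qquad\langle\bar g,\bar w\rangle\le0,\tag{3.9}$$
*and for every bounded sequence $\{h^j\}\subset\mathbb R^n$,*
$$\Psi(x^j+r_jh^j)/r_j^2\ge1+\langle\bar g,h^j\rangle-o(1).\tag{3.10}$$
*Moreover, $\bar g=0$ in Version II, and also in Version I if $J$ is psd-plus.*

*(iii) If $s(x^j)\to0$, then $\Psi(T^m(x^j))/\Psi(x^j)\to1$ for every fixed $m\ge1$.*

**Proof.** In the second setting, $r_j\to0$, and the Lipschitz constant of $x\mapsto F(x)-Jx$ on a ball about $x^*$ tends to zero with the radius. Hence in both settings, whenever $y^j=x^j+O(r_j)$,
$$F(y^j)=F(x^j)+J(y^j-x^j)+o(r_j),\qquad\max_{V\in\partial F(y^j)}\|V-J\|\to0.\tag{3.11}$$
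Suppose that $y^j=x^j+o(r_j)$. Then $r(y^j)/r_j\to1$. Since $\delta$ in (3.5) is arbitrary and $\omega\le8$, the values of $u,v,w$ at $y^j$ and at $x^j$ differ by $o(r_j)$. Together with (3.11), this proves
$$y^j=x^j+o(r_j)\quad\Longrightarrow\quad s(y^j)-s(x^j)\to0.\tag{3.12}$$

(i) For each $c>0$, condition (b) of Proposition 3.1 fails at $x^j$ for all large $j$. Letting $c$ decrease to zero slowly, we find $y^j=x^j+o(r_j)$ with $s(y^j)\to0$. Now apply (3.12).

(ii) Put $z_i^j=(x_i^j,F_i(x^j))/r_j$. By homogeneity,
$$\sum_i\psi(z_i^j)=1,\qquad\sum_i\pi(z_i^j)=\omega(x^j)\le s(x^j)\to0.$$
Lemma 3.2 provides the subsequence and the limits $\bar u,\bar v$, and (3.4) shows that $(\bar u,\bar v)\neq0$. In Version I we have $\bar w=\bar u$. In Version II, (3.11) gives $\bar w=\bar u-J\bar v$.

Since $s(x^j)\to0$, both $\langle\bar g,\bar v\rangle$ and $\langle\bar g,\bar w\rangle$ are nonpositive. The first equals $\bar v^TJ\bar v\ge0$, because $\langle\bar u,\bar v\rangle=0$. This proves (3.9). To get (3.10), use (3.11) and sum (3.3) over $i$, with increments $(h^j_i,(Jh^j)_i+o(1))$.

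By (3.9), $J^T\bar v=-J\bar v$. In Version II this gives $\bar w=\bar g$. In Version I with $J$ psd-plus, we have $J^T\bar v=-J\bar v=0$, so again $\bar w=\bar g$. In both cases (3.9) forces $\bar g=0$.

(iii) Put $t_j=t(x^j)$. Along the subsequence in (ii), $T(x^j)=x^j+r_jh^j$ with
$$h^j=-\gamma^{t_j}(\bar v+\eta^{t_j}\bar w)+o(1).$$
By (3.9), $\langle\bar g,h^j\rangle\ge-o(1)$. So (3.10) and (2.1) give $\Psi(T(x^j))/\Psi(x^j)\to1$. Every subsequence has a further subsequence of this kind, so the limit holds for the whole sequence.

Now (2.1) forces $t_j\to\infty$, and hence $T(x^j)=x^j+o(r_j)$. By (3.12), $s(T(x^j))\to0$. For large $j$, the points $T(x^j)$ satisfy the hypotheses of the proposition, so induction on $m$ completes the proof. □

We now turn to convergence. For $x^*\in S$, write $I=\{i:F_i(x^*)=0\}$.

**Theorem 3.1** *Let $F$ be monotone and locally Lipschitz. The following hold for both versions.*

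*(i) Every cluster point of a run belongs to $S$.*

*(ii) The algorithm is uniformly linear at $x^*\in S$ if there is no sequence $x^j\to x^*$ with $x^j\notin S$ and $s(x^j)\to0$. This is the case if $V_{II}$ is positive definite for every $V\in\partial F(x^*)$.*

*(iii) Suppose the algorithm is uniformly linear at $x^*$. Then the error bound holds at $x^*$, and every run that starts sufficiently near $x^*$, or has $x^*$ as a cluster point, converges linearly.*

**Proof.** (i) Near a cluster point $\bar x\notin S$, the continuous function $\omega$ is bounded away from zero. By Proposition 3.1(a), there is $K$ with $t(x^k)\le K$ for infinitely many $k$. Then (2.1) gives $\Psi(x^k)\to0$, which contradicts $\Psi(\bar x)>0$.

(ii) If no such sequence exists, there is $c>0$ with $s\ge c$ at all nonsolutions near $x^*$. Since $r(x)\to0$ as $x\to x^*$, Proposition 3.1(b) gives $t(x)\le K$ on a smaller neighborhood. Take $\beta=1-\sigma\gamma^{2K}$.

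For the second assertion, suppose that such a sequence exists, and let $V_j$ attain the minimum in $s(x^j)$. Along a subsequence, $V_j\to V\in\partial F(x^*)$ and $(u,v)(x^j)/r(x^j)\to(\bar u,\bar v)$. For $i\notin I$, the pair $(x_i^j,F_i(x^j))$ tends to a positive multiple of $e_2$, so $\bar v_i=0$ by Lemma 2.1(i). Also $s(x^j)\to0$ forces $\bar v^TV\bar v=0$. Thus $\bar v=0$. By (3.4), the second quotient in the definition of $s(x^j)$ then tends to $\|\bar u\|^2\ge c_0^2$, a contradiction.

(iii) Let $\Psi(T(x))\le\beta\Psi(x)$ and $\|T(x)-x\|\le Cr(x)$ on the closed ball of radius $\varepsilon$ about $x^*$. Put $\tau=C/(1-\sqrt\beta)$. All $x$ near $x^*$ satisfy $\|x-x^*\|+\tau r(x)\le\varepsilon$. For such $x$, induction shows that the points $T^k(x)$ stay in the ball and that
$$\|T^{k+1}(x)-T^k(x)\|\le C\beta^{k/2}r(x).$$
They therefore converge to some $\bar x\in S$, with $\|T^k(x)-\bar x\|\le\tau\beta^{k/2}r(x)$. The case $k=0$ is the error bound.

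A run that clusters at $x^*$ reaches such a point $x$ after finitely many steps. By (2.1), each of those steps reduces $\Psi$ by a factor less than one. □

**Theorem 3.2** *Let $F$ be locally Lipschitz and strongly monotone with modulus $\lambda$. Then every run of either version converges linearly to the unique solution. If $F$ is $L$-Lipschitz on $\mathbb R^n$, then $\Psi(T(x))\le\beta\Psi(x)$ for all $x\in\mathbb R^n$, where $\beta<1$ depends only on $\lambda$, $L$ and the parameters.*

**Proof.** Let $L$ be a Lipschitz bound for a set $Y$. At a point $y\in Y\setminus S$, let $g=u+V^Tv$ with $V\in\partial F(y)$. Then $\langle g,v\rangle\ge\lambda\|v\|^2$. Both $\|g-u\|$ and $\|w-u\|$ are at most $L\|v\|$, so
$$\langle g,w\rangle\ge\|u\|^2-2L\|u\|\|v\|-L^2\|v\|^2\ge\tfrac12\|u\|^2-3L^2\|v\|^2.$$
With (3.4), this gives $c_0^2\Psi\le2\langle g,w\rangle+\lambda^{-1}(1+6L^2)\langle g,v\rangle$. Hence
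$$s\ge\frac{c_0^2\lambda}{2\lambda+1+6L^2}\qquad\text{on }Y\setminus S.\tag{3.13}$$

The Fischer–Burmeister merit function of a continuous, strongly monotone mapping has bounded level sets [5]. By Lemma 2.1(ii), the set $X=\{x:\Psi(x)\le\Psi(x^0)\}$ is therefore bounded. Apply (3.13) to $Y=\{y:\operatorname{dist}(y,X)\le r(x^0)\}$, and then Proposition 3.1(b) with a sufficiently small $c\le1$. We obtain $t(x)\le K$ on $X$.

So $\Psi$ contracts on $X$ by the factor $\beta=1-\sigma\gamma^{2K}$, and $\|x^{k+1}-x^k\|\le C\beta^{k/2}r(x^0)$. The run therefore converges linearly. The solution is unique by strong monotonicity. For globally Lipschitz $F$, take $X=Y=\mathbb R^n$. □

We come to the exact condition. Let $F$ be strictly differentiable at $x^*\in S$ with Jacobian $J$, and put $\hat F(x)=F(x^*)+J(x-x^*)$. A partition $(B,N,D)$ of $\{1,\dots,n\}$, with empty parts allowed, is *admissible* if some solution $\hat x$ of the complementarity problem for $\hat F$ satisfies
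$$B=\{i:\hat x_i>0\}\supseteq\{i:x_i^*>0\},\qquad N=\{i:\hat F_i(\hat x)>0\}\supseteq\{i:F_i(x^*)>0\}.$$

**Condition (P).** For every admissible partition and every $h\in\mathbb R^n$, with $y=(Jh)_B$, the relations
$$\min\{h_D,(Jh)_D\}=0,\qquad y^TJ_{BB}\,y=0,\qquad\|h_N\|^2+y^TJ_{BN}h_N\le0\tag{3.14}$$
imply $y=0$.

This condition involves only $x^*$, $F(x^*)$ and $J$. In particular, it does not depend on the parameters.

**Theorem 3.3** *Let $F$ be monotone, locally Lipschitz, and strictly differentiable at $x^*\in S$.*

*(i) Version I is uniformly linear at $x^*$ if and only if the error bound and (P) hold at $x^*$.*

*(ii) Version II is uniformly linear at $x^*$ if and only if the error bound holds at $x^*$.*

*(iii) If a version is not uniformly linear at $x^*$, then there are nonsolutions $x^j\to x^*$ with $\Psi(T^m(x^j))/\Psi(x^j)\to1$ for every fixed $m$. So no fixed number of its steps gives a uniform contraction either.*

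**Proof.** Call $\{x^j\}$ *stalling* if $x^j\notin S$, $x^j\to x^*$ and $s(x^j)\to0$. By Theorem 3.1(ii) and Proposition 3.2(iii), uniform linearity at $x^*$ is equivalent to the absence of stalling sequences, and (iii) holds. The error bound is necessary by Theorem 3.1(iii). Three implications remain.

*Sufficiency in (ii).* Assume the error bound, and suppose that $\{x^j\}$ is stalling. Pass to the subsequence in Proposition 3.2(ii). A solution nearest to $x^j$ has the form $x^j+r_jh^j$ with $\{h^j\}$ bounded. Since $\bar g=0$, inequality (3.10) gives $0\ge1-o(1)$, a contradiction.

*Sufficiency in (i).* Assume the error bound and (P), and suppose that $\{x^j\}$ is stalling. Pass to the subsequence in Proposition 3.2(ii), and let $B,N,D$ be the sets of indices of the corresponding types. Since $r_j\to0$,
$$B\supseteq\{i:x_i^*>0\},\qquad N\supseteq\{i:F_i(x^*)>0\}.\tag{3.15}$$
There are solutions within $O(r_j)$ of $x^j$, and $F=\hat F$ at those solutions by Lemma 2.2. So (3.11) gives
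$$F(x^j)=\hat F(x^j)+o(r_j).$$

Define the linear map $Qe=(e_{N\cup D},(Je)_{B\cup D})$. By (3.15),
$$Q(x-x^*)=(x_{N\cup D},\hat F(x)_{B\cup D})\qquad\text{for all }x.$$
By the definition of the types, $Q(x^j-x^*)/r_j$ converges. Let $Q^+$ be the pseudoinverse of $Q$, and put $h^j=Q^+Q(x^j-x^*)/r_j$. Then $h^j$ tends to some $h$, and $\hat x^j=x^j-r_jh^j$ satisfies $Q(\hat x^j-x^*)=0$.

The components of $\hat x^j_B/r_j$ and $\hat F(\hat x^j)_N/r_j$ tend to $+\infty$. Thus, for large $j$, the point $\hat x^j$ solves the problem for $\hat F$ and shows that $(B,N,D)$ is admissible.

By construction,
$$h_{N\cup D}=\lim x^j_{N\cup D}/r_j,\qquad(Jh)_{B\cup D}=\lim F(x^j)_{B\cup D}/r_j.$$
Hence $\min\{h_D,(Jh)_D\}=0$. Put $y=(Jh)_B$. By Lemma 3.2, $\bar u$ and $\bar v$ are the vectors $\kappa h_N$ and $\kappa y$, extended by zeros. Since $\bar w=\bar u$, (3.9) gives the other two relations in (3.14). Condition (P) yields $y=0$, and then (3.14) yields $h_N=0$. This contradicts $(\bar u,\bar v)\ne0$.

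*Necessity of (P).* Suppose that (3.14) holds with $y\ne0$ for an admissible partition, given by $\hat x$. Put
$$x^j=x^*+\tau_j\big(j(\hat x-x^*)+h\big),$$
where $\tau_j\in(0,j^{-2}]$ is so small that $\|F(x^j)-\hat F(x^j)\|\le\tau_j/j$. Then $x^j\to x^*$ and
$$\frac{(x^j,F(x^j))}{\tau_j}=(\tau_j^{-1}-j)\,(x^*,F(x^*))+j\,(\hat x,\hat F(\hat x))+(h,Jh)+o(1).$$
The $i$th coordinate pair has type B, N or D according as $i$ lies in $B$, $N$ or $D$. Its finite limits are the corresponding entries of $(h_i,(Jh)_i)$.

By Lemma 3.2, $u(x^j)/\tau_j$ and $v(x^j)/\tau_j$ tend to $\kappa h_N$ and $\kappa y$, extended by zeros, and
$$\Psi(x^j)/\tau_j^2\to\tfrac\kappa2\big(\|y\|^2+\|h_N\|^2\big)>0.$$
By (3.11), the two inner products in the definition of $s(x^j)$, divided by $\tau_j^2$, tend to
$$\kappa^2y^TJ_{BB}y=0\qquad\text{and}\qquad\kappa^2\big(\|h_N\|^2+y^TJ_{BN}h_N\big)\le0.$$
So a tail of $\{x^j\}$ is stalling for Version I. □

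**Corollary 3.1** *Under the assumptions of Theorem 3.3, Version I is uniformly linear at $x^*$ if the error bound holds there and $J_{II}$ is psd-plus. If $x^*+F(x^*)>0$, these two conditions are also necessary.*

**Proof.** Let $J_{II}$ be psd-plus, and let (3.14) hold for an admissible partition. Then $B\cup D\subseteq I$. Extend $y$ by zeros to $\tilde y\in\mathbb R^n$. Since $\tilde y^TJ\tilde y=0$, we have $(J^T\tilde y)_I=-(J\tilde y)_I=0$. Therefore
$$\|y\|^2=\langle J^T\tilde y,h\rangle=y^TJ_{BN}h_N,$$
and (3.14) gives $y=0$. So (P) holds.

Now let $x^*+F(x^*)>0$, so that the partition with $B=I$ and $D=\emptyset$ is admissible. Suppose that $A=J_{II}$ is not psd-plus, and choose $y_0$ with $y_0^TAy_0=0$ and $Ay_0\ne0$. Let $y$ be the orthogonal projection of $y_0$ onto the range of $A$. Since $A$ is positive semidefinite, $y_0-y\in\ker A^T=\ker A$. Hence $y\ne0$ and $y^TAy=0$. Choose $h$ with $Ah_I=y$ and $h_N=0$. Then (3.14) holds, so (P) fails. □

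For affine mappings, we do not need to assume that a cluster point exists.

**Theorem 3.4** *Let $F(x)=Mx+q$, with $M$ positive semidefinite and $S\ne\emptyset$. Use Version II, or use Version I with $M$ psd-plus. Then:*

*(i) there are $\varepsilon>0$ and $\beta\in(0,1)$ such that $\Psi(T(x))\le\beta\Psi(x)$ whenever $\Psi(x)\le\varepsilon$;*

*(ii) the run from every $x^0\in\mathbb R^n$ converges linearly.*

*Conversely, if $M$ is positive semidefinite but not psd-plus, there is $q$ with $S\ne\emptyset$ for which (i) fails for Version I.*

**Proof.** Let $\{x^j\}$ be any sequence of nonsolutions with $t(x^j)\to\infty$. By Proposition 3.2(i) and (ii), there is a subsequence for which $\bar u+M^T\bar v=0$ and $\bar v^TM\bar v=0$. Apply (3.2) to the pairs $(x_i^j,F_i(x^j))/r_j$ and sum over $i$. This gives
$$\langle\bar v,q\rangle=\langle\bar u,x^j\rangle+\langle\bar v,Mx^j+q\rangle=(2+o(1))\,r_j.$$
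The left side does not depend on $j$, and the right side is positive for large $j$. So along this subsequence,
$$v(x^j)/r_j\to\bar v,\qquad(M+M^T)\bar v=0,\qquad2r_j\to\langle\bar v,q\rangle>0.\tag{3.16}$$

(i) By (3.16), no sequence has both $t(x^j)\to\infty$ and $\Psi(x^j)\to0$. Hence $t(x)\le K$ on some level set $\{\Psi\le\varepsilon\}$ with $\varepsilon>0$. Take $\beta=1-\sigma\gamma^{2K}$.

(ii) In view of (i) and $\|x^{k+1}-x^k\|\le Cr(x^k)$, it suffices to show that $r(x^k)\to0$. Suppose instead that $r(x^k)\downarrow r_\infty>0$. Write $t_k=t(x^k)$ and $d^k=d_{t_k}(x^k)$. By (2.1), $t_k\to\infty$. The directions $d^k$ are bounded, so $\sum_k\gamma^{t_k}=\infty$. Otherwise the run would converge to a nonsolution, contrary to Theorem 3.1(i).

Fix $x^*\in S$ and consider the affine function
$$\ell(x)=\langle F(x^*),x\rangle+\langle x^*,F(x)\rangle,\qquad\nabla\ell=q+(M+M^T)x^*.$$
Every subsequence of the run has a further subsequence satisfying (3.16). Along it, $d^k\to-r_\infty\bar v$ and $\langle\nabla\ell,\bar v\rangle=\langle q,\bar v\rangle=2r_\infty$. Therefore $\langle\nabla\ell,d^k\rangle\to-2r_\infty^2$ along the whole run. Since $\sum_k\gamma^{t_k}=\infty$, it follows that $\ell(x^k)\to-\infty$.

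By Lemma 2.1(ii), however, all components of $x^k$ and $F(x^k)$ are at least $-\sqrt2\,r(x^0)/c_0$. As $x^*\ge0$ and $F(x^*)\ge0$, the values $\ell(x^k)$ are bounded below. This contradiction proves (ii).

For the converse, take $x^*=(1,\dots,1)^T$ and $q=-Mx^*$. Then $x^*\in S$, $x^*+F(x^*)>0$ and $J_{II}=M$. By Corollary 3.1, Version I is not uniformly linear at $x^*$, so (i) fails. □

## 4 Examples

All problems in this section have $n=2$ and the skew-symmetric Jacobian $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. They satisfy the error bound at every solution, for instance by Theorems 3.4(i) and 3.1(iii) applied to Version II.

**Example 4.1** (The two versions differ on individual runs.) Let $F(x)=(x_2-1,\,1-x_1)$. This is the optimality system of the linear program $\max\{x_1:0\le x_1\le1\}$, and its only solution is $x^*=(1,1)$. By Theorem 3.4, every run of Version II converges linearly.

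Now consider Version I. As $x\to x^*$, both pairs $(x_i,F_i(x))$ tend to $e_1$, so $u(x)=o(r(x))$. Since $v^TJv=0$, we get $s(x)\to0$. Proposition 3.2(iii) gives
$$\Psi(T(x))/\Psi(x)\to1\qquad(x\to x^*,\ x\ne x^*).$$
Also, $\|\min\{x,F(x)\}\|_\infty\le\varepsilon<1/2$ implies in turn that $x_2>\varepsilon$, $|1-x_1|\le\varepsilon$, $x_1>\varepsilon$ and $|x_2-1|\le\varepsilon$. So small level sets of $\Psi$ shrink to $x^*$.

A run that starts sufficiently near $x^*$, but not at $x^*$, therefore stays near $x^*$ and never reaches it. It converges to $x^*$ by Theorem 3.1(i), and $\Psi(x^{k+1})/\Psi(x^k)\to1$. Since $r(x)\le C\|x-x^*\|$, neither the merit values nor the iterates converge R-linearly.

**Example 4.2** (Degenerate solutions.) Let $F(x)=(x_2,-x_1)$ and $x^*=0$. Here $J_{II}=J$ is not psd-plus. The admissible partitions are $(\emptyset,\emptyset,\{1,2\})$ and $(\{2\},\{1\},\emptyset)$. For the first there is nothing to check. For the second, $y=-h_1$, and the last relation in (3.14) reads $2h_1^2\le0$. So (P) holds, and Version I is uniformly linear at $x^*$.

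Next let $F(x)=(x_2-1,-x_1)$ and $x^*=(0,1)$. The block of $J$ indexed by the positive components of $x^*$ is zero, and hence psd-plus. But the partition $(\{2\},\emptyset,\{1\})$ is admissible, and $h=(1,0)$ satisfies (3.14) with $y=-1$. So Version I is not uniformly linear at $x^*$.

Thus, at degenerate solutions, (P) cannot be replaced by the psd-plus property of either of these two blocks.

## 5 Some Final Remarks

For monotone, locally Lipschitz problems, Theorem 3.3 decides uniform linear convergence of the method of [6, 7] at every solution where $F$ is strictly differentiable. Apart from failure of the error bound, the only obstruction is failure of (P). Version II removes this obstruction for a simple reason. When $-v$ gives almost no descent, monotonicity forces $J^Tv\approx-Jv$, so a difference of two values of $F$ supplies the missing part of the gradient $u+J^Tv$.

The results have three limits. For nonlinear $F$ that is not strongly monotone, we require a cluster point or a starting point near a solution; a bounded initial level set guarantees a cluster point. The necessity statements concern rates that are uniform in the starting point, and they do not exclude linear convergence of particular runs. Finally, at solutions where $F$ is not strictly differentiable, we have the sufficient conditions of Theorems 3.1 and 3.2 but no characterization.

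## References

[1] J.-S. Chen, H.-T. Gao, S.H. Pan, An R-linearly convergent derivative-free algorithm for nonlinear complementarity problems based on the generalized Fischer–Burmeister merit function, J. Comput. Appl. Math. 232 (2009): 455–471.

[2] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[3] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[4] A. Fischer, Solution of monotone complementarity problems with locally Lipschitzian functions, Math. Program. 76 (1997): 513–532.

[5] C. Geiger, C. Kanzow, On the resolution of monotone complementarity problems, Comput. Optim. Appl. 5 (1996): 155–173.

[6] W.-Z. Gu, L.-Y. Lu, The linear convergence of a derivative-free descent method for nonlinear complementarity problems, manuscript dated October 9, 2013.

[7] S.L. Hu, Z.H. Huang, J.-S. Chen, Properties of a family of generalized NCP-functions and a derivative free algorithm for complementarity problems, J. Comput. Appl. Math. 230 (2009): 69–82.

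[8] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody 12 (1976): 747–756.

[9] M.H. Li, K.W. Meng, X.Q. Yang, Kurdyka–Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems, arXiv:2212.02759, 2022.

[10] O.L. Mangasarian, M.V. Solodov, A linearly convergent derivative-free descent method for strongly monotone complementarity problems, Comput. Optim. Appl. 14 (1999): 5–16.

[11] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962): 341–346.

[12] S.H. Pan, J.-S. Chen, A linearly convergent derivative-free descent method for the second-order cone complementarity problem, Optimization 59 (2010): 1173–1197.

[13] M.V. Solodov, Convergence rate analysis of iterative algorithms for solving variational inequality problems, Math. Program. 96 (2003): 513–528.

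[14] P. Tseng, On linear convergence of iterative methods for the variational inequality problem, J. Comput. Appl. Math. 60 (1995): 237–252.

[15] K. Yamada, N. Yamashita, M. Fukushima, A new derivative-free descent method for the nonlinear complementarity problem, in: G. Di Pillo, F. Giannessi (eds.), Nonlinear Optimization and Related Topics, Kluwer, Dordrecht, 2000, 463–489.
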